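# Iteration counts of the block algorithm for a class of random concave quadratic programs with box constraints

Claude

*Autonomous unpublished manuscript*

For a concave quadratic program with box constraints, the block active set algorithm moves every variable whose multiplier has the wrong sign to its opposite bound. We determine the order of its number of iterations, from the vertex of lower bounds, on dense random programs with a sufficiently negative diagonal. Let the off-diagonal entries of the Hessian be independent and normal with variance $1/n$, let the diagonal be $-\lambda$ with $\lambda\ge\log^2n$, and let the linear term be standard normal. Then, with probability tending to one, the algorithm takes $\Theta(\sqrt n/\log n)$ iterations, although the condition number tends to one. The same theorem gives $\Theta(\sqrt n/\log^3n)$ iterations for every fixed $\lambda>2$ and a suitable uniformly distributed linear term. We also show that exchanging the variables with small positive multipliers removes this behaviour. For every $\lambda$ bounded away from 2 from above, the modified algorithm finds a strict local minimizer in $O(\log\log n)$ iterations, with probability tending to one, simultaneously for all linear terms and starting vertices.

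Keywords: quadratic programming, box constraints, block pivoting, average-case analysis, random matrices

## 1. Introduction

We study the box constrained quadratic program (BQP)

$$f(x):=q^Tx+\tfrac12x^TMx\to\min\quad\text{subject to }x\in K:=[0,1]^n, \tag{1}$$

where $M$ is symmetric and negative definite. Fernandes, Fischer, Júdice, Requejo and Soares [6] observed that in this case their block active set algorithm reduces to the block algorithm of Faustino and Júdice [4]. It passes from vertex to vertex and exchanges all bounds whose multipliers have the wrong sign. The same iteration is known as the conditional gradient method with unit step [11] and as the parallel dynamics of a threshold network [8]. In [6] it needed 3 and 5 iterations on sparse concave problems of orders 1473 and 3600. This raises the question whether the number of iterations is typically almost independent of the dimension.

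Worst-case results do not answer this question. Finite termination follows from the decrease of $f$ [8], and finding a stationary point of a general BQP is CLS-complete [5]. For dense random matrices, mean-field calculations [7] and state evolution [2, 12] describe a fixed or slowly growing number of steps of related iterations. They do not reach the step at which the last wrong sign disappears. We know of no earlier rigorous determination of this stopping time for dense random programs.

We consider Hessians with diagonal $-\lambda$ and independent $N(0,1/n)$ entries above the diagonal. The components of $q$ are independent. They have a nonincreasing density on $[0,\infty)$ with value $\rho\ge n^{-1/4}$ at zero, and they are negative with probability of order $\rho^2$; the precise assumption is (2) below. For $\lambda\ge\rho\log^2n$ and the starting point $x^0=0$, theorem 1 states that the number $T$ of iterations satisfies

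$$T=\Theta\!\left(\frac{\rho\sqrt n}{\log n}\right)$$

with probability tending to one. Moreover, $\|x^k-x^T\|^2=\Theta(\rho^2n/k)$ during a fixed fraction of the run. The convergence is therefore sublinear, however well conditioned the Hessian is.

The cause is that the algorithm keeps itself nearly degenerate. Each exchange perturbs the remaining multipliers, and so many of these lie just above zero that each wrong sign removed creates about one new wrong sign. This suggests exchanging the variables with small positive multipliers as well. Theorem 2 shows that $O(\log\log n)$ iterations then suffice for these Hessians, for every $q$, provided that $\lambda-2$ is positive and bounded away from zero.

The closest earlier work concerns soft glasses. In the model of Hébraud and Lequeux [9], a density diffuses at a rate proportional to the mass beyond a threshold. Sollich, Olivier and Bresch [13] found by a scaling analysis that this rate decays like $t^{-2}$. Our rate $1/k$ is the integrated analogue of that law. Here it has to be proved for a finite system with discrete random steps, whose fluctuations determine the stopping time. Our way of exposing the matrix is borrowed from bootstrap percolation [10]. The modified algorithm uses two familiar ideas: exploiting the curvature of a single exchange, as Hartigan's clustering method does [14], and letting a threshold tend to zero more slowly than the residual [3].

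Section 2 describes the algorithm and reduces it to a random sequence of integers. Section 3 derives a balance inequality for this sequence. The rate of convergence is established in section 4 and the number of iterations in section 5. Section 6 treats the modified algorithm.

The following notation is used. We set $I:=\{1,\dots,n\}$, write $M_{RS}$ for a submatrix, and denote the euclidean and spectral norms by $\|\cdot\|$. The $N(0,v)$ density is $\varphi_v$, and $\omega(v):=\varphi_v(0)=(2\pi v)^{-1/2}$. The letter $\xi$ denotes a standard normal variable. In sections 2–5, $n$ is sufficiently large, and $c,C$ are positive constants that depend only on the number $\kappa$ in (2). We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

## 2. The algorithm and the random programs

At a vertex $x$ of $K$, the multiplier of the $i$th active bound is

$$y_i(x):=(1-2x_i)\nabla_if(x).$$

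The vertex is stationary if $y(x)\ge0$, and it is a strict local minimizer if $y(x)>0$. The method of [6, section 5] reads as follows.

**Block algorithm**

*Initialization:* Set $x^0=0$ and $k=0$.

*Step 1.* Set $J^k=\{i\in I\mid y_i(x^k)<0\}$. If $J^k=\emptyset$, then set $T=k$ and stop.

*Step 2.* Obtain $x^{k+1}$ by replacing $x_i^k$ with $1-x_i^k$ for all $i\in J^k$. Set $k=k+1$ and go to step 1.

Let $M=W-\lambda\,\mathrm{Id}$, where $W$ is symmetric with zero diagonal and independent $N(0,1/n)$ entries $w_{ij}$, $i<j$. Since $\|W\|\to2$ in probability [1], program (1) is concave with probability tending to one when $\lambda-2$ is positive and bounded away from zero.

Let the $q_i$ be independent, identically distributed and independent of $W$. Their law may depend on $n$. We assume that on $[0,\infty)$ it has a nonincreasing density $g$ and that, for a fixed $\kappa\ge1$,

$$g(0)=\rho\ge n^{-1/4},\qquad g(\rho)\ge\rho/\kappa,\qquad \rho^2/\kappa\le\mathbb P(q_i<0)\le\kappa\rho^2. \tag{2}$$

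The standard normal law satisfies (2) with $\kappa=4$. The uniform law on $[-1/b,b]$, $1\le b\le n^{1/4}/2$, satisfies it with $\kappa=2$ and $\rho\asymp1/b$. We set

$$\mu:=\rho\sqrt n,\qquad L:=10\log n.$$

Then $n^{1/4}\le\mu\lesssim\sqrt n$.

Until the proof of theorem 1 we study the *one-way algorithm*, in which $J^k$ contains only those indices with a negative multiplier for which $x_i^k=0$. Define

$$A_k:=|J^k|,\qquad V_k:=\sum_{m<k}A_m,\qquad U_k:=V_T-V_k,\qquad \sigma_k:=\sqrt{A_{k-1}}.$$

Thus $A_T=0$, and $U_k$ is the number of exchanges still to come.

For a variable $j$ that is still at its lower bound, iteration $k$ adds $\sqrt n\sum_{i\in J^k}w_{ij}$ to $\sqrt n\,\nabla_jf$. These entries have not been examined before. Given the past, the increments are therefore independent $N(0,A_k)$ variables. This leads to the densities

$$\nu_0(z):=\sqrt n\,g(z/\sqrt n)\mathbf 1_{z\ge0},\qquad u_k:=\nu_{k-1}*\varphi_{A_{k-1}},\qquad \nu_k:=u_k\mathbf 1_{[0,\infty)}\quad(1\le k\le T).$$

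Set

$$B_0:=n\mathbb P(q_i<0),\qquad B_k:=\int_{-\infty}^0u_k\quad(k\ge1),\qquad \varepsilon_k:=A_k-B_k.$$

Note that $B_k$ is a function of $A_0,\dots,A_{k-1}$. Let $\widetilde{\mathbb P}$ refer to the model in which the number of variables is Poisson with mean $n$, while the laws of the entries are unchanged.

**Lemma 1.** Under $\widetilde{\mathbb P}$, given positive $A_0,\dots,A_{k-1}$, the number $A_k$ is Poisson with mean $B_k$. Every sequence $A=(A_0,\dots,A_T)$ satisfies $\mathbb P(A)\lesssim\sqrt n\,\widetilde{\mathbb P}(A)$. If $V_T\lesssim\mu^2$, then $\mathbb P(A)\lesssim\widetilde{\mathbb P}(A)$.

*Proof.* The points $\sqrt n\,q_i$ form a Poisson process. The restrictions of a Poisson process to the two half-lines are independent, and independent displacements convolve its intensity with their density. By induction, the scaled gradients of the remaining variables at iteration $k\ge1$ form, given $A_0,\dots,A_{k-1}$, a Poisson process with intensity $u_k$. This proves the first statement.

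Given $A$, the number of variables that never move is Poisson with mean $N=\int\nu_T$. Conditioning on the total number being $n$ yields

$$\mathbb P(A)\lesssim\sqrt{n/\max(N,1)}\;\widetilde{\mathbb P}(A).$$

Now $N$ is at least the $\nu_0$-mass of the Brownian paths that stay positive up to time $V_T$. Let $V_T\lesssim\mu^2$. The starting points in $[\mu/2,\mu]$, where $\nu_0\ge\mu/\kappa$, give $N\gtrsim\mu^2$. The bound $\nu_0\le\mu$ gives $N\ge n-B_0-\mu\sqrt{V_T}\ge n-C\mu^2$. Together these imply $N\gtrsim n$. □

Let $a_m\in[-\frac12,\frac12]$ be weights that depend only on $A_0,\dots,A_{m-1}$. By lemma 1, $\prod_{m<k}(1+a_m)^{A_m}e^{-a_mB_m}$ is a nonnegative martingale under $\widetilde{\mathbb P}$. Since $\log(1+a)\ge a-a^2$, the maximal inequality gives

$$\widetilde{\mathbb P}\Big(\sum_{m<k}a_m\varepsilon_m>\sum_{m<k}a_m^2A_m+x\ \text{ for some }k\Big)\le e^{-x}. \tag{3}$$

For $1\le t\le T$ and $v\ge V_t$, define

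$$Z_t(v):=\sum_{1\le m<t}\varepsilon_m\,\omega(v-V_m).$$

**Lemma 2.** With $\mathbb P$-probability $1-o(1)$, the following estimates hold for all indices and all $v\in[V_t,n]$:

$$\Big|\sum_{t\le m<k}\varepsilon_m\Big|\lesssim\sqrt{(V_k-V_t)L}+L\qquad(0\le t<k\le T+1), \tag{4}$$

$$|Z_t(v)|\lesssim L,\qquad\qquad |Z_t'(v)|\lesssim\frac{\sqrt L}{v-V_t}\ \text{ if }v-V_t\ge L. \tag{5}$$

*Proof.* Apply (3) with $x=L$ to the weights $\pm2^{-i}\mathbf 1_{m\ge t}$ and $\pm\omega(v-V_m)\mathbf 1_{m\ge1,\,V_m<v}$, for the integers $1\le i,v\le n$ and $0\le t\le n$. There are at most $n^3$ choices. By lemma 1, all the resulting inequalities hold with $\mathbb P$-probability $1-o(1)$.

Optimizing over $i$ gives (4). The first bound in (5) follows for integer $v$, because $\sum_{m<t}A_m/(v-V_m)\le1+\log n$. It extends to real $v$, since (4) gives

$$|Z_t'(v)|\lesssim\sum_{m<t}(A_m+L)(v-V_m)^{-3/2}\lesssim L.$$

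Finally, summation by parts and (4) yield

$$|Z_t'(v)|\lesssim\int_0^\infty(\sqrt{sL}+L)(v-V_t+s)^{-5/2}\,ds,$$

which is the second bound in (5). □

We call a sequence *regular* if $V_T\le n$ and (4) and (5) hold. Sections 3 and 4 are deterministic and concern a fixed regular sequence. By (4), we have $A_k+L\asymp B_k+L$, and $\frac12\le A_k/B_k\le2$ whenever one of $A_k,B_k$ exceeds $C_1L$, for a constant $C_1\ge1$. In particular, $A_0\asymp\mu^2$.

## 3. A balance inequality

For $1\le k\le T$, let $\pi_k$ be the measure with density $u_k(-z)$ on $z>0$. It has mass $B_k$ and describes the sizes of the violations at iteration $k$. Set

$$p_k:=u_k(0),\qquad D_k:=\int z\,\pi_k(dz).$$

**Lemma 3.** For $1\le k\le T$,

$$B_k\asymp\sigma_kp_k,\qquad D_k\asymp\sigma_kB_k,\qquad \int z^2\,\pi_k(dz)\lesssim\sigma_k^2B_k,\qquad u_k'(0)\lesssim B_k/\sigma_k^2,$$

and $u_k\gtrsim p_k$ on $[-\sigma_k,\sigma_k]$.

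*Proof.* We first show by induction that $\nu_k(z)/z$ is nonincreasing on $z>0$. This is clear for $k=0$. Let $\nu$ have this property and vanish on the negative half-line. Splitting a Brownian path at its first visit to zero gives, for $z>0$,

$$\frac{(\nu*\varphi_a)(z)}z=\frac1z\int_0^\infty\nu(r)\big(\varphi_a(z-r)-\varphi_a(z+r)\big)dr+\int_0^a\frac{\varphi_s(z)}s(\nu*\varphi_{a-s})(0)\,ds.$$

The second term is nonincreasing in $z$. The first is the value at radius $z$ of the convolution in $\mathbb R^3$ of $\nu(\|\cdot\|)/\|\cdot\|$ with a Gaussian density. A convolution of radially nonincreasing functions is radially nonincreasing, as one sees by writing both as mixtures of indicators of balls. This completes the induction.

Now let $\nu=\nu_{k-1}$, $\sigma=\sigma_k$ and $\bar\nu=\int_0^1\nu(\sigma z)dz$. For $z\ge1$ we have $\nu(\sigma z)\le z\nu(\sigma)\le2z\bar\nu$. The quantities

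$$p_k,\qquad B_k/\sigma,\qquad D_k/\sigma^2,\qquad \sigma^{-3}\!\int z^2\pi_k(dz),\qquad \sigma u_k'(0)$$

have the form $\int_0^\infty\nu(\sigma z)\chi(z)dz$, where $\chi(z)$ is, respectively,

$$\varphi_1(z),\qquad \mathbb P(\xi>z),\qquad \mathbb E(\xi-z)_+,\qquad \mathbb E(\xi-z)_+^2,\qquad z\varphi_1(z).$$

Hence all five are $\lesssim\bar\nu$, and the first four are $\gtrsim\bar\nu$. Finally, $u_k\ge\varphi_1(2)\bar\nu$ on $[-\sigma,\sigma]$. □

The next lemma shows that a large block cannot be followed by a much smaller one.

**Lemma 4.** For $1\le k\le T$ we have $A_{k-1}\lesssim B_k+L\lesssim A_k+L$.

*Proof.* We prove $\sigma_k^2\le C_0(B_k+L)$ by induction, for a sufficiently large $C_0\ge C_1$. It holds for $k=1$, since $\sigma_1\asymp\mu$ and $\nu_0\ge\mu/\kappa$ on $[0,\mu]$ give $B_1\gtrsim\mu^2$.

Assume it for some $k<T$. If $A_k\le C_1L$, then it holds for $k+1$. Otherwise $B_k\asymp A_k$ and $\sigma_k^2\le3C_0\sigma_{k+1}^2$. Lemma 3 yields

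$$B_{k+1}\ge\mathbb P(\xi>1)\int_0^{\min(\sigma_k,\sigma_{k+1})}u_k\gtrsim B_k\min(1,\sigma_{k+1}/\sigma_k)\gtrsim A_k/\sqrt{C_0},$$

with constants independent of $C_0$. For large $C_0$, this gives $B_{k+1}\ge A_k/C_0$. □

In particular, $U_1\ge A_1\gtrsim\mu^2$.

Unwinding the definition of $\nu_k$, we obtain for $v>V_{k-1}$

$$(\nu_{k-1}*\varphi_{v-V_{k-1}})(x)=(\nu_0*\varphi_v)(x)-\sum_{1\le m<k}\int\varphi_{v-V_m}(x+z)\,\pi_m(dz). \tag{6}$$

Let $P_k(v)$ be the value of (6) at $x=0$. For $v\ge V_k$, set

$$\psi_k(v):=P_k(v)-\sqrt{2(v-V_k)/\pi}.$$

Then $\psi_k(V_k)=p_k$. Since $\int_0^s\omega=\sqrt{2s/\pi}$, we can rewrite (6) as

$$\psi_k(v)=\Psi(v)+\sum_{1\le m<k}E_m(v)+Z_k(v), \tag{7}$$

where

$$\Psi(v):=(\nu_0*\varphi_v)(0)-\sqrt{2(v-V_1)/\pi},$$

$$E_m(v):=\int_{V_m}^{V_{m+1}}\big(\omega(v-s)-\omega(v-V_m)\big)ds+\omega(v-V_m)\int\Big(1-e^{-z^2/(2(v-V_m))}\Big)\pi_m(dz).$$

The first term of $\Psi$ equals $\int_0^\infty\nu_0(\sqrt v z)\varphi_1(z)dz$. It is nonincreasing, and its derivative is $O(\mu/v)$ because $\nu_0\le\mu$. Together with $V_1,U_1\gtrsim\mu^2$, this gives

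$$\Psi'(v)\le-\omega(V_T),\qquad \Psi(v)-\Psi(V_T)\lesssim(V_T-v)/\mu\qquad(V_1<v\le V_T). \tag{8}$$

Both terms of $E_m$ are nonnegative and nonincreasing for $v\ge V_{m+1}$. We have $2\sqrt s-2\sqrt{s-a}-a/\sqrt s\le a^2s^{-3/2}$ for $0\le a\le s$, and $\int z^2\pi_m(dz)\lesssim(A_m+L)^2$ by lemmas 3 and 4. These facts and differentiation yield

$$E_m(v)\lesssim\frac{(A_m+L)^2}{(v-V_m)^{3/2}},\qquad |E_m'(v)|\lesssim\frac{(A_m+L)^2}{(v-V_{m+1})^{5/2}}. \tag{9}$$

The following inequality is the source of both bounds on the number of iterations.

**Lemma 5.** If $1\le t<l\le T$ and $V_l-V_t\ge L$, then

$$\sum_{t<m\le l}D_m\le D_t+\int_{V_t}^{V_l}\psi_t(v)\,dv+C(V_l-V_t)\sqrt L.$$

*Proof.* For $z\ge0$, differentiation with respect to $a$ shows that

$$\int_0^a\varphi_s(z)\,ds=\mathbb E|z+\sqrt a\,\xi|-z=2\,\mathbb E(\sqrt a\,\xi-z)_+.$$

Integration against $\nu_{m-1}$ gives $2D_m=\int_{V_{m-1}}^{V_m}P_m$. The middle expression is also at least $\sqrt{2a/\pi}-z$. Therefore (6) implies

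$$\begin{aligned}2\sum_{t<m\le l}D_m&=\int_{V_t}^{V_l}P_t-\sum_{t\le m<l}\int\!\!\int_0^{V_l-V_m}\varphi_s(z)\,ds\,\pi_m(dz)\\&\le\int_{V_t}^{V_l}P_t-\sum_{t\le m<l}B_m\sqrt{2(V_l-V_m)/\pi}+\sum_{t\le m<l}D_m.\end{aligned}$$

Write $B_m=A_m-\varepsilon_m$. By monotonicity,

$$\sum_{t\le m<l}A_m\sqrt{V_l-V_m}\ge\int_{V_t}^{V_l}\sqrt{v-V_t}\,dv.$$

By (4) and summation by parts, the corresponding sum with $\varepsilon_m$ is $O((V_l-V_t)\sqrt L)$. The assertion follows. □

The boundary terms in lemma 5 are controlled by a suitable choice of $t$.

**Lemma 6.** Let $1\le r\le s<s'\le T$ and $\Delta=V_{s'}-V_s$. There is an index $t$ with $s<t\le s'$ such that

$$D_t+\sum_{r\le m<t}\int_{V_t}^\infty E_m(v)\,dv\lesssim\Delta^{-1/2}\sum_{r\le m\le s'}(A_m+L)^2.$$

*Proof.* Average the left-hand side over $s<t\le s'$ with the weights $A_{t-1}/\Delta$. By lemma 3,

$$A_{t-1}D_t\lesssim\sqrt\Delta\,A_{t-1}(A_t+L).$$

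By (9), the integral of $E_m$ is $\lesssim(A_m+L)^2/\sqrt{V_t-V_m}$. For each $m$, the sum of $A_{t-1}/\sqrt{V_t-V_m}$ over $\max(m,s)<t\le s'$ is at most $\int_0^\Delta v^{-1/2}dv=2\sqrt\Delta$. Thus the average satisfies the stated bound. □

## 4. Rate of convergence

We first show that the blocks are large as long as many exchanges remain.

**Lemma 7.** We have $V_T\asymp\mu^2$. There is a constant $C_2\ge1$ such that $U_k\ge C_2\mu L$ implies $A_k\gtrsim U_k^2/\mu^2$.

*Proof.* By (5), (7), (8) and the monotonicity of the $E_m$,

$$\psi_t(v)\le p_t+CL-\omega(V_T)(v-V_t)\qquad(V_t\le v\le V_T).$$

The left-hand side in lemma 5 is nonnegative. Taking $l=T$, we get for $t\ge1$ and $U_t\ge L$

$$U_t^2/\sqrt{V_T}\lesssim D_t+U_t(p_t+L). \tag{10}$$

We have $p_1\le\mu$ and $D_1\lesssim\mu^3$. If $U_1\ge V_1$, then (10) gives $U_1^{3/2}\lesssim\mu^3+\mu U_1$, so that $U_1\lesssim\mu^2$. Hence $V_T\asymp\mu^2$ in either case.

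We now prove $A_k\ge c_1^2U_k^2/\mu^2$ by induction, for a small $c_1\le1$. The case $k=0$ is clear. Let $k\ge1$ and $U_k\ge C_2\mu L$. For large $C_2$, the term $U_kL$ in (10) can be absorbed, and lemma 3 gives

$$U_k^2/\mu\lesssim B_k(\sigma_k+U_k/\sigma_k).$$

We have $\sigma_k\lesssim\mu$, and the induction hypothesis gives $\sigma_k\ge c_1U_k/\mu$. Hence $B_k\ge c\,c_1U_k^2/\mu^2$ with $c$ independent of $c_1$. This is at least of order $L^2$, so $A_k\ge B_k/2$. The induction closes if $c_1\le c/2$. □

The converse estimate is harder. Large blocks produce large terms $E_m$, which in turn permit large blocks. We break this circle in two steps. The slope of $u_k$ at zero shows that the blocks must become relatively small at some scale. An improvement from scale to scale, of the kind used in regularity theory, then gives the sharp rate.

**Lemma 8.** We have $T\gtrsim\mu/L$, and $U_k\asymp\mu^2/k$ for $1\le k\le c\mu/L$. Only $O(\mu/L)$ iterations have $U_k\ge C_2\mu L$. Moreover,

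$$\sum_{m\ge1:\ U_m\le u}A_m^{3/2}\lesssim u^2/\mu\qquad\text{for }u\ge\mu L. \tag{11}$$

*Proof.* By lemma 4, there is a constant $\Lambda\ge4$ such that $U_m\le\frac\Lambda2U_{m+1}$ whenever $U_m\ge L^2$. Set

$$\theta:=\Lambda^{-1/2},\qquad \ell_j:=\Lambda^{-j}U_1,\qquad \mathcal I_j:=\{m\ge1\mid\ell_{j+1}<U_m\le\ell_j\}.$$

Let $j^*$ be the largest $j$ with $\ell_j\ge C_2\mu L$. Then $\Lambda^{j^*}\asymp\mu/L\to\infty$. For $j\le j^*+2$, the first index $m\ge1$ with $U_m\le\ell_j$ has $U_m\ge2\ell_{j+1}$. Consequently,

$$\ell_{j+1}\le\sum_{m\in\mathcal I_j}A_m\le\ell_j. \tag{12}$$

Define

$$\eta_j:=\ell_j^{-3/2}\sum_{m\in\mathcal I_j}A_m^{3/2}\le1,\qquad \zeta_j:=\theta^j+\sum_{i=0}^j\theta^{j-i}\eta_i^{4/3}.$$

Note that $\sum_{m\in\mathcal I_j}A_m^2\le\ell_j^2\eta_j^{4/3}$.

(1) We show that

$$\sum_{j\le j^*-3}\zeta_j\lesssim1. \tag{13}$$

Choose $t$ so that $A_{t-1}$ is the largest $A_m$ with $m\ge\min\mathcal I_{j^*-1}$. Then $A_t\le A_{t-1}$, and $A_{t-1}\gtrsim L^2$ by lemma 7. Hence lemma 3 gives $u_t'(0)\lesssim1$. Differentiate (6) at $x=0$, with $k=t$ and $v=V_t$. The first term has a nonnegative derivative, so

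$$\sum_{1\le m<t}\int\frac{z\,\varphi_{V_t-V_m}(z)}{V_t-V_m}\,\pi_m(dz)\le u_t'(0)\lesssim1.$$

Consider an index $m$ with $m-1\in\mathcal I_j$, $j\le j^*-3$. Then $m<t$, and lemmas 4 and 7 give

$$\sigma_m^2\lesssim B_m\asymp A_m\le V_t-V_m\le\ell_j.$$

On $[0,\sigma_m]$, the density of $\pi_m$ is $\gtrsim p_m$. The $m$th summand is therefore

$$\gtrsim\sigma_m^2p_m\ell_j^{-3/2}\asymp\sigma_mB_m\ell_j^{-3/2}\gtrsim(A_{m-1}/\ell_j)^{3/2}.$$

Thus $\sum_{j\le j^*-3}\eta_j\lesssim1$, which implies (13).

(2) We show that

$$\sum_{m\ge1:\ U_m\le\ell_{j+1}}A_m^{3/2}\lesssim\ell_{j+1}^{3/2}\,\zeta_{j+1}\qquad(0\le j\le j^*). \tag{14}$$

Take $t$ from lemma 6 with $s=\min\mathcal I_j$, $s'=\min\mathcal I_{j+1}$ and $r=\min\mathcal I_{j-1}$, where $r=1$ if $j=0$. By (12), $\Delta\asymp\ell_j$.

Since $A_T=0$, we have $p_T\lesssim B_T\lesssim L$. Hence (5) and (7) give $\Psi(V_T)+\sum_{1\le m<r}E_m(V_T)\le CL$. For $m<r$ we have $U_{m+1}\ge U_r\ge2\ell_j$, so that $v-V_{m+1}\gtrsim U_m$ for $v\in[V_t,V_T]$. On this interval, (7)–(9) now yield

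$$\psi_t(v)\le C\Big(L+\frac{\ell_j}\mu+\ell_j\sum_{1\le m<r}\frac{A_m^2}{U_m^{5/2}}\Big)+\sum_{r\le m<t}E_m(v).$$

Here we used that $A_m\ge L$ for $m<r$, by lemma 7.

Lemmas 3 and 4 imply $A_m^{3/2}\lesssim D_{m+1}+\sqrt L\,A_m$ for all $m<T$. By lemma 5 with $l=T$ and the choice of $t$, the left-hand side of (14) is at most a constant times

$$\ell_jL+\frac{\ell_j^2}\mu+\ell_j^2\sum_{1\le m<r}\frac{A_m^2}{U_m^{5/2}}+\ell_j^{-1/2}\sum_{r\le m\le s'}(A_m+L)^2.$$

The last sum has $O(\ell_j)$ terms, and $L^2\sqrt{\ell_j}\le\ell_jL\le\ell_j^2/\mu\asymp\ell_j^{3/2}\theta^j$. The terms containing $A_m^2$ with $m\in\mathcal I_i$ contribute $O(\ell_j^{3/2}\theta^{j-i}\eta_i^{4/3})$ for each $i\le j+1$. This proves (14).

(3) By (14), $\eta_{j+1}\lesssim\zeta_j$ for $1\le j\le j^*+1$. Therefore

$$\zeta_{j+1}=\theta\zeta_j+\eta_{j+1}^{4/3}\le\theta\zeta_j\big(1+C\zeta_j^{1/3}\big).$$

By (13), there is an index $1\le j_0\lesssim1$ with $1+C\zeta_{j_0}^{1/3}\le\theta^{-1/2}$. From $j_0$ on, $\zeta_j$ decreases at least by the factor $\theta^{1/2}$ in each step. The product of the factors $1+C\zeta_j^{1/3}$ is thus bounded, and

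$$\zeta_j\lesssim\theta^j,\qquad \eta_j\lesssim\theta^j\qquad(j\le j^*+1).$$

Together with (14), this gives (11) for $u\le\ell_1$. For $u>\ell_1$, (11) is trivial.

Finally, (12) and Hölder's inequality give $\ell_{j+1}\le|\mathcal I_j|^{1/3}\eta_j^{2/3}\ell_j$, whence $|\mathcal I_j|\gtrsim\Lambda^j$ for $j\le j^*$. By (12) and lemma 7, at most $C\mu^2/\ell_j\asymp\Lambda^j$ indices of $\mathcal I_j$ satisfy $U_m\ge C_2\mu L$. For $j<j^*$, these are all its indices. Every $k\in\mathcal I_j$ with $j<j^*$ therefore satisfies $k\asymp\Lambda^j\asymp\mu^2/U_k$. Since $\Lambda^{j^*}\asymp\mu/L$, the remaining assertions follow. □

## 5. Termination

After $O(\mu/L)$ iterations, only $O(\mu L)$ exchanges remain. To obtain the exact order of $T$, we must show that almost all of them occur in blocks of size at least $cL^2$. The reason is that $Z_t$ repeatedly makes negative excursions of order $L$, and such an excursion stops the algorithm before the blocks become smaller.

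Let $t_0$ be the first $k\ge1$ with $A_{k-1}<L^3$, and set

$$v_0:=V_{t_0},\qquad h:=\mu^{0.9},\qquad X_k(v):=\sum_{t_0\le m<k}\varepsilon_m\,\omega(v-V_m).$$

For a regular sequence, lemma 4 gives $t_0\le T$, and lemma 7 and (11) give

$$V_T\le v_0+\mu L^2,\qquad \sum_{t_0\le m\le T}(A_m+L)^2\le\mu^{1.34},\qquad \max_{t_0\le m\le T}(A_m+B_m)=o(h). \tag{15}$$

The probabilities in the next two proofs are computed under $\widetilde{\mathbb P}$. By lemmas 1, 2 and 7, a set of sequences with $\widetilde{\mathbb P}$-probability $o(1)$ also has $\mathbb P$-probability $o(1)$.

Fix $\delta\in(0,1)$ and $x\in[0,\mu L^2]$, and put $v=v_0+x$. Apply (3) to the weights $\pm\frac\delta8\omega(v-V_m)$, restricted to $m\ge t_0$ and $v-V_m\ge1$. If $V_k\le v$, then $\sum_{t_0\le m<k}A_m\omega(v-V_m)^2\le L$. Hence

$$\widetilde{\mathbb P}\big(|X_k(v)|>\delta L/4\text{ for some }k\le T\text{ with }V_k\le v\big)\le2e^{-\delta^2L/64}. \tag{16}$$

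**Lemma 9.** There is a constant $\delta\in(0,1)$ such that the following holds with probability $1-o(1)$. Every subinterval of $[v_0,V_T]$ of length $\mu/L$ contains a point $v$ with $X_s(v)\le-\delta L$, where $s$ is the first index with $V_s>v-4h$.

*Proof.* Let $H=\mu^{0.95}$, and consider the points $v=v_0+jH$ with $1\le j\le\mu L^2/H$. The *trial* for $v$ consists of the iterations $m\ge t_0$ with $v-H\le V_m\le v-4h$. Different trials are disjoint. A trial is *aborted* if some $m\ge t_0$ with $V_m\le v-4h$ has $A_m=0$ or $\max(A_m,B_m)>h$, or if the sequence ends before $t_0$. It *succeeds* if it is aborted or if its iterations contribute at most $-2\delta L$ to $X_s(v)$. We claim that each trial succeeds with conditional probability at least $\mu^{-0.01}$, given the past.

Let $\beta>0$ be a small constant. Set $a_m=\beta\omega(v-V_m)$ during the trial, as long as $B_m\le h$ and the trial has not been aborted earlier. Otherwise set $a_m=0$. These weights are uniformly $o(1)$. Let $\mathbb Q$ be the conditional law under which $A_m$ is Poisson with mean $(1-a_m)B_m$. Its density with respect to the conditional law $\widetilde{\mathbb P}$ is

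$$\prod_m(1-a_m)^{A_m}e^{a_mB_m}\le\exp\Big(-\sum_ma_m\varepsilon_m\Big). \tag{17}$$

Apply (3) under $\mathbb Q$, with $x=2$, the weights $\pm a_m/(8(1-a_m))$, and $A_m-(1-a_m)B_m$ in place of $\varepsilon_m$. Write $\Gamma=\sum a_m^2A_m$. With $\mathbb Q$-probability at least $\frac12$, all partial sums satisfy

$$\tfrac12\Gamma-16\le-\sum a_m\varepsilon_m\le2\Gamma+16. \tag{18}$$

If the trial is not aborted, then $\Gamma\asymp\beta^2\log(H/h)\asymp\beta^2L$. So (18) implies success if $\delta$ is a sufficiently small multiple of $\beta$.

In all cases $\Gamma\lesssim\beta^2L$, provided that we omit a possible last iteration with $A_m>h\ge B_m$. Such an iteration contributes a factor of at most one to (17). Hence the density is at most $\exp(C\beta^2L+16)$ on the event (18). For small $\beta$, this proves the claim.

Call a trial *promising* if the iterations preceding it contribute at most $\delta L/4$ to $X_s(v)$. This is known when the trial starts. An interval of length $\mu/L$ contains $R=\lfloor\mu/(LH)\rfloor\ge\mu^{0.04}$ consecutive points $v$. By (16), the expected total number of trials that are neither aborted nor promising is $o(R)$. Among $R$ given consecutive trials, the probability that at least $R/2$ are promising and none of these succeeds is at most $(1-\mu^{-0.01})^{R/2}$.

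By Markov's inequality and a union bound, with probability $1-o(1)$ every run of $R$ trials without an abort contains a promising trial that succeeds. For a regular sequence, (15) shows that no trial with $v\le V_T$ is aborted. This proves the lemma. □

**Lemma 10.** With probability $1-o(1)$, we have $T\lesssim\mu/L$.

*Proof.* Consider a regular sequence that satisfies the conclusion of lemma 9. Call $k$ *interior* if

$$v_0+\mu/L\le V_k\le V_T-2\mu/L.$$

We first bound $p_k$ from below for interior $k$, assuming that there is one.

Choose $v\in[V_T-\mu/L,V_T]$ and $s$ as in lemma 9. Let $s'$ be the first index with $V_{s'}\ge V_s+h$, and let $l$ be the first index with $V_l\ge v$. Take $t$ from lemma 6 with $r=t_0$. By (15), both $v-V_t$ and $V_l-V_t$ are of order $h$, and the bound in lemma 6 is $O(\mu^{1.34}/\sqrt h)=o(h)$.

By (5), the mean of $Z_t$ over $[V_t,V_l]$ is $Z_t(v)+O(\sqrt L)$. By (4) and summation by parts,

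$$Z_t(v)=Z_{t_0}(v)+X_s(v)+O(\sqrt L).$$

Let $G:=\Psi+\sum_{1\le m<t_0}E_m$, a nonincreasing function. Dividing the inequality of lemma 5 by $V_l-V_t$, we obtain

$$G(V_t)+Z_{t_0}(v)\ge\delta L-O(\sqrt L).$$

For interior $k$, we have $V_k\le V_t$. Moreover, $V_k-v_0$ and $v-v_0$ lie in $[\mu/L,\mu L^2]$, so (5) gives $|Z_{t_0}(V_k)-Z_{t_0}(v)|\lesssim\sqrt L\log L$. Thus (7) implies

$$p_k\ge G(V_k)+Z_{t_0}(V_k)+X_k(V_k)\ge\tfrac34\delta L+X_k(V_k).$$

If $X_k(V_k)\ge-\delta L/4$, then lemma 3 gives $B_k\ge c_2L\sigma_k$ for a constant $c_2>0$. Call an interior $k$ *exceptional* if $X_k(V_k)<-\delta L/4$, or if $B_k\ge c_2L$ and $A_k<B_k/2$. Apply (16) to the integers $x\le\mu L^2$, and the Poisson tail bound to the first $\mu L^2$ iterations after $t_0$. Markov's inequality shows that, with probability $1-o(1)$, at most $\mu n^{-c}$ iterations are exceptional.

Every other interior iteration satisfies $\sigma_{k+1}^2\ge\frac12c_2L\sigma_k$. Since $\sigma_k\ge1$, we have $A_k\gtrsim L^2$ after $\lceil\log L\rceil$ consecutive iterations of this kind. All $k<t_0-1$ have $A_k\ge L^3$, and only $O(\mu/L)$ indices $k\ge t_0-1$ are not interior. Hence $A_k\gtrsim L^2$ for all but $O(\mu/L)$ iterations.

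It follows that the last $C_2\mu L$ exchanges take $O(\mu/L)$ iterations. By lemma 8, so do the earlier ones. □

We now return to the block algorithm and prove the main result.

**Theorem 1.** Fix $\kappa\ge1$. Let $M=W-\lambda\,\mathrm{Id}$ and $q$ be distributed as in section 2, let (2) hold, and let $\lambda\ge\rho\log^2n$. There are constants $c,C>0$, depending only on $\kappa$, such that the following holds with probability tending to one as $n\to\infty$. The block algorithm, started at $x^0=0$, stops at a strict local minimizer of (1) after $T$ iterations, where

$$c\,\frac{\rho\sqrt n}{\log n}\le T\le C\,\frac{\rho\sqrt n}{\log n}.$$

Moreover,

$$c\,\frac{\rho^2n}k\le\|x^k-x^T\|^2\le C\,\frac{\rho^2n}k\qquad\text{for }1\le k\le c\,\frac{\rho\sqrt n}{\log n}.$$

*Proof.* For the one-way algorithm, $\|x^k-x^T\|^2=U_k$, and the estimates follow from lemmas 2, 8 and 10. It remains to show that the multipliers of all variables moved to their upper bounds stay positive, so that the two algorithms coincide.

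For $i\in J^k$ and $k<l\le T$, we have

$$\nabla_if(x^l)=\nabla_if(x^k)-\lambda+Q_{il},\qquad Q_{il}:=\sum_{j\in J^k\cup\dots\cup J^{l-1}}w_{ij}.$$

Since $\nabla_if(x^k)<0$, it suffices to show that $Q_{il}<\lambda$.

The one-way algorithm examines only $q$ and the sums $S_j^k=\sum_{i\in J^k}w_{ij}$ for $j\notin J^0\cup\dots\cup J^k$. Given the past, each such sum is $N(0,A_k/n)$. With probability $1-o(1)$, all of them therefore satisfy $|S_j^k|\lesssim\sqrt{A_kL/n}$.

Condition on $q$ and on all these sums. They involve disjoint sets of entries, and no two entries of $Q_{il}$ belong to the same sum. The entries of $Q_{il}$ are thus conditionally independent and normal, with variance at most $1/n$. The mean of $w_{ij}$ is zero for $j\in J^k$ and $S_j^k/A_k$ otherwise. With probability $1-o(1)$, it follows for all $i$ and $l$ that

$$Q_{il}\lesssim\frac{U_k}{\sqrt{A_k}}\sqrt{\frac Ln}+\sqrt{\frac{V_TL}n}.$$

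Lemma 7 gives $V_T\lesssim\mu^2$ and $U_k/\sqrt{A_k}\lesssim\mu L$ for every $k<T$. Hence $Q_{il}\lesssim\rho L^{3/2}$, which is less than $\lambda$ for large $n$.

The variables that never move have nonzero multipliers almost surely. Thus $y(x^T)>0$, and $x^T$ is a strict local minimizer. □

For standard normal $q$ and $\lambda\ge\log^2n$, theorem 1 gives $T\asymp\sqrt n/\log n$. For any fixed $\lambda>2$ and $q$ uniform on $[-1/b,b]^n$ with $b=\log^2n$, it gives $T\asymp\sqrt n/\log^3n$. In the second case, only a fraction of order $\log^{-4}n$ of the initial multipliers has the wrong sign. An almost correct initial active set therefore does not prevent the slow convergence.

## 6. A modified algorithm

Moving a single variable to its opposite bound replaces its multiplier $y_i$ with $\lambda-y_i$. Small positive multipliers can therefore be removed before they change sign.

**Modified block algorithm**

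*Data:* Choose a vertex $x^0$ and $\gamma>0$, $\alpha>0$.

*Initialization:* Set $\tau=\gamma$ and $k=0$.

*Step 1.* Set $J^k=\{i\in I\mid y_i(x^k)<\tau\}$. If $J^k=\emptyset$, then stop.

*Step 2.* Obtain $x^{k+1}$ by replacing $x_i^k$ with $1-x_i^k$ for all $i\in J^k$.

*Step 3.* If $|J^k|\le\alpha n$, then set $\tau=\tau/2$. Set $k=k+1$ and go to step 1.

As before, each iteration requires one matrix-vector product. We need the following standard estimate.

**Lemma 11.** There is an absolute constant $C_3$ such that, with probability $1-o(1)$,

$$4\|W_{RS}\|^2\le C_3\sqrt{m/n}\qquad\text{whenever }|R|,|S|\le m\le n.$$

*Proof.* It suffices to consider $|R|=|S|=m$. For unit vectors $a,b$, the variable $a^TWb$ is centred normal with variance at most $2/n$. The norm of $W_{RS}$ is at most twice the maximum of $|a^TW_{RS}b|$ over two $\frac14$-nets of the unit sphere, each with at most $9^m$ points. There are at most $(en/m)^{2m}$ pairs $R,S$. A union bound over these choices and over $m$ gives $\|W_{RS}\|^2\le C(m/n)\log(en/m)$ with probability $1-o(1)$. Since $s\log(e/s)\le2\sqrt s$ on $(0,1]$, the lemma follows. □

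**Theorem 2.** Fix $\gamma>0$, set $\alpha=(\gamma^2/(32C_3))^2$, and let $M=W-\lambda\,\mathrm{Id}$ with $W$ as in section 2 and $\lambda\ge2+4\gamma$. With probability tending to one, the following holds for all $q\in\mathbb R^n$ and all starting vertices. The modified block algorithm stops at a strict local minimizer of (1) after $O(\log\log n)$ iterations, where the constant depends only on $\gamma$.

*Proof.* Assume that $\|W\|\le2+\gamma$ and that the conclusion of lemma 11 holds.

While $\tau=\gamma$, the method is the block algorithm for

$$\hat f(x):=f(x)+\gamma\sum_i(x_i-\tfrac12)^2,$$

whose multipliers are $y_i-\gamma$. The eigenvalues of $-\nabla^2\hat f$ lie between $m_-=\lambda-2-3\gamma>0$ and $m_+=\lambda+2$. Iteration $k$ therefore decreases $\hat f$ by at least $m_-|J^k|/2$. The vertex $x^1$ minimizes the linearization of $\hat f$ at $x^0$ over $K$, so $\hat f(x^1)\le\min_K\hat f+m_+n/2$. Summing over the iterations $k\ge1$ with $\tau=\gamma$, we obtain

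$$\sum_k|J^k|\le\frac{m_+}{m_-}\,n\le\frac{4+4\gamma}\gamma\,n.$$

Hence $|J^k|\le\alpha n$ occurs after a number of iterations bounded in terms of $\gamma$.

Now consider an iteration with set $J\ne\emptyset$, threshold $\tau$ and step $d=x^{k+1}-x^k$. Suppose that $|J|\le\alpha n$ and

$$e:=C_3\tau^{-2}\sqrt{|J|/n}\le\tfrac1{32}.$$

By the choice of $\alpha$, this holds at the first iteration with $|J|\le\alpha n$. Apart from a term $\pm(Wd)_i$, the new multiplier equals $y_i\ge\tau$ for $i\notin J$, and $\lambda-y_i\ge\tau$ for $i\in J$. The next threshold is $\tau/2$, so every index of the next set $J'$ satisfies $|(Wd)_i|>\tau/2$.

Choose $R\subseteq J'$ with $|R|=\min(|J'|,|J|)$. Lemma 11 gives

$$|R|\le4\tau^{-2}\|W_{RJ}\|^2|J|\le e|J|.$$

Since $e<1$, it follows that $|J'|\le e|J|$. The next value $e'$ satisfies $e'\le4e^{3/2}$, that is,

$$16e'\le(16e)^{3/2}.$$

Both suppositions thus persist. After $s$ further iterations we have $16e\le2^{-(3/2)^s}$, and $\tau\le\gamma$ shows that $|J|<1$ for some $s=O(\log\log n)$. At termination, all multipliers are at least $\tau>0$, so the last vertex is a strict local minimizer. □

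On the programs of theorem 1 with $\lambda\ge2+4\gamma$, the threshold reduces the number of iterations from order $\rho\sqrt n/\log n$ to $O(\log\log n)$.

Theorem 1 has two limitations. Its assumption $\lambda\ge\rho\log^2n$ ensures that no variable moves twice, and it excludes the case in which both $\lambda$ and the law of $q_i$ are fixed. We expect the same order of $T$ in that case but have not proved it. The theorem is also asymptotic and concerns dense matrices, so it does not contradict the small iteration counts reported for sparse problems in [6].
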